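# Neither diffusion nor localization: wandering strategy scores in finite Minority Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Minority Game assigns to each agent a mean step for the relative score of her two strategies. We ask whether this mean step has to exist in a finite game with given strategy tables, and find that it does not. In an explicit game with 13 agents, 16 random histories and sign payoff, three scores almost surely oscillate with an amplitude proportional to time. We obtain their log-periodic trajectories exactly to leading order. We then consider all odd nondecreasing payoffs $g$ with $g(1)>0$. With random histories, mean steps exist almost surely for every choice of tables if and only if $g$ is linear. With real histories they can fail to exist for every such payoff, already with three agents, and it is undecidable whether a given agent freezes. The tables are specially constructed, and no claim is made about typical tables as $N\to\infty$.

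## I. Introduction

Think of a trader who owns two forecasting rules, keeps a running tally of which has done better, and always follows the leader. If one rule is really better, its lead grows steadily and she stops switching. Otherwise the tally stays near zero and she switches forever. In the Minority Game of Challet and Zhang [1] these two kinds of agents are called frozen and fickle. The distinction underlies both the replica solution [2,3] and the generating functional solution [4].

The shape of the payoff is generally found to matter little. This was seen numerically by Li, VanDeemen and Savit [5]. Marsili and Challet [3] derived a Hamiltonian for nonlinear payoffs by treating the attendance as Gaussian, and Papadopoulos and Coolen [6] analyzed general payoffs for $N\to\infty$. Granath and Perez-Diaz [7] gave a detailed picture of the scores for the original sign payoff. They model each relative score as a random walk with a time-averaged step, which either localizes or diffuses with a drift.

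In this paper we ask whether that time average must exist. There is reason to expect so, since for given choices of the agents the expected score update is minus the gradient of a convex function. We show, however, that averaging over localized agents can produce a one-way interaction between the others. A ring of such interactions gives a third kind of agent, who commits to each strategy in turn for exponentially growing periods. With random histories, every nonlinear payoff in the class defined below allows this.

Cycles of growing length are well known in fictitious play [8], and the motion on our three-agent ring is of the type found in Jordan's three-player game [9,10]. There the one-way interaction is written into the payoffs, whereas here it has to be generated by fluctuations. For congestion games under other learning rules, see Ref. [11] for chaos with convergent time averages and Ref. [12] for non-convergence with cubic delays. Undecidability is known for constrained random walks [13] and for replicator dynamics [14]. Our treatment of real histories uses the register machine ideas of Minsky [15] and a theorem of Conway [16].

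## II. Definition of the game and outline

We use the notation of Ref. [7]. There are $N$ agents, with $N$ odd, and $P=2^m$ histories. Agent $i$ has two tables $a^\mu_{i,1},a^\mu_{i,2}=\pm1$. Put $\xi_i^\mu=(a^\mu_{i,1}-a^\mu_{i,2})/2$ and $\Omega^\mu=\sum_i(a^\mu_{i,1}+a^\mu_{i,2})/2$. The relative scores start at zero and evolve by

$$A_t=\Omega^{\mu(t)}+\sum_i\xi_i^{\mu(t)}s_i(t),\qquad x_i(t+1)=x_i(t)-\xi_i^{\mu(t)}g(A_t).\tag{1}$$

The spin is $s_i=\operatorname{sign}x_i$, with an independent fair coin toss when $x_i=0$.

A *payoff* is an odd nondecreasing function $g$ on the odd integers with $g(1)>0$. Rescaling the scores, we take $g(1)=1$. *Random histories* are independent and uniform. *Real histories* record the last $m$ winning sides, and the initial history is then part of the data of the game.

The mean step of agent $i$ is $\Delta_i=\lim x_i(t)/t$. We say that she **wanders** if

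$$\liminf_{t\to\infty}x_i(t)/t<0<\limsup_{t\to\infty}x_i(t)/t .$$

We specify a history by its attendance formula $A=\Omega+\sum_i\xi_is_i$. Any finite list of odd-valued formulas with $\xi_i\in\{0,\pm1\}$ is realized by some tables. Indeed, the bids of agents with $\xi_i=0$ are free, and we may add agents with two identical strategies to reach the required $\Omega$. Formulas may be repeated, and the idle formula $A=1$ pads the list to a power of two.

A *crowd* is a group of agents with the same vector $\vec\xi$. Its members have a common score $z$, and we write $F$ for their total spin. The *drift* of a process is the conditional mean of its next increment. Its *martingale part* is what remains after subtracting its initial value and accumulated drift.

### A. Outline and results

Section III solves a small game with $\alpha=P/N\approx1.23$. Set

$$p=\frac{11}{640},\qquad q=\frac{7}{296},\qquad \kappa=\frac pq=\frac{407}{560},$$

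and let $\lambda\approx1.290$ be the positive root of $\lambda^2=\kappa(\lambda+1)$.

**Theorem 1.** *Consider the game (3) below, with $N=13$, $P=16$, sign payoff and random histories. Almost surely there is $\Theta>0$ such that, as $n\to\infty$,*

$$(-1)^nx_n(t)=\min\{p(t-\Theta\lambda^{n-3}),\ q(\Theta\lambda^n-t)\}+o(t)\tag{2}$$

*uniformly for $\Theta\lambda^{n-3}\le t\le\Theta\lambda^n$. Here $x_n$ denotes $x_1,x_2$ or $x_3$, with the index read modulo 3. All other scores are $O(\log t)$.*

For each of these three agents, $x_k(t)/t$ thus oscillates between $\pm q(\lambda-1)\approx\pm0.0069$. The running average of her spin oscillates between $\pm(\lambda^3-1)/(\lambda^3+1)\approx\pm0.36$.

Section IV shows that any nonlinearity can produce wandering.

**Theorem 2.** *Let $g$ be a payoff and let histories be random.*

*(a) If $g$ is linear, then in every game all mean steps exist almost surely and are nonrandom.*

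*(b) If $g$ is not linear, there is a game in which some agents wander with positive probability.*

Part (a) is the finite-$N$ form of the minimization principle of Refs. [2,3]. A short proof is included in Appendix B for completeness. Section V shows that with real histories even linearity does not help.

**Theorem 3.** *Let $g$ be any payoff, let histories be real, and let $N=3$.*

*(a) There is a game in which all three agents wander almost surely.*

*(b) No algorithm decides, from $m$, the tables and the initial history, whether $\Delta_3\ne0$ almost surely or $|x_3|\le1$ forever, even if one of the two is promised to hold. Nor is it decidable whether $\Delta_3$ exists almost surely.*

## III. A game with thirteen agents

The game has three *carriers*, with scores $x_k$ and spins $s_k$, where $k$ is read modulo 3. Each carrier has a crowd of three agents, with score $z_k$ and total spin $F_k$. The thirteenth agent has two identical strategies. For each $k$ there are five histories,

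$$\begin{aligned}a_k^\pm:&\quad A=\pm3+F_k+s_k,\\ b_k:&\quad A=F_k+s_k-s_{k+1},\\ c_k^\pm:&\quad A=\pm2+s_k,\end{aligned}\tag{3}$$

and the sixteenth history is idle. The constant terms are supplied by the 9, 8 and 12 agents that do not appear in the respective formulas.

The list (3) is invariant under $\Omega\to-\Omega$. The Hamiltonian of Appendix B of Ref. [7], at fixed variance, is therefore even as well as convex. Applied to this game, it would predict zero mean step for everyone.

### A. Step sizes

The useful coordinate is $y_k=x_k-z_k$. The histories $a_k^\pm$ and $b_k$ change $x_k$ and $z_k$ equally, so they leave $y_k$ fixed. The histories $c_k^\pm$ change $y_k$ by $\mp1$ and contribute no drift. Finally, $b_k$ adds $\operatorname{sign}A$ to $y_{k+1}$. Thus carrier $k$ acts on $y_{k+1}$, and her crowd absorbs the reaction.

The crowds are localized. If $z_k\neq0$, at least two of $a_k^\pm,b_k$ move it toward zero, whatever the carriers do. Hence

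$$\mathbb E\,(3/2)^{|z_k(t)|}\le(95/96)^t(3/2)^{|z_k(0)|}+C\tag{4}$$

from any initial state, with an absolute constant $C$. By Borel–Cantelli, $Z=\sum_k|z_k|$ is almost surely $O(\log t)$.

To average over a crowd exactly, we define for $0<w<1$

$$Y_w=y_{k+1}+h_w(z_k),\qquad h_w(z)=\begin{cases}(1+w)z/3,&z\ge0,\\(1-w)z,&z\le0.\end{cases}$$

Then $|Y_w-x_{k+1}|\le Z$. The following table holds for $s_k=+1$. The columns "up" and "down" give the expected number of histories among $a_k^\pm,b_k$ that raise or lower $z_k$. At $z_k=0$, the spin $F_k$ is a sum of three coins.

| state | up | down | mean of $\operatorname{sign}A$ in $b_k$ | $16\times$ drift of $Y_w$ |
|---|---|---|---|---|
| $z_k>0$ | $0$ | $3$ | $1$ | $-w$ |
| $z_k<0$ | $2$ | $1$ | $-1$ | $-w$ |
| $z_k=0,\ s_{k+1}=-1$ | $1$ | $2$ | $3/4$ | $(28w-11)/12$ |
| $z_k=0,\ s_{k+1}=+1$ | $11/8$ | $13/8$ | $0$ | $(25w-14)/12$ |

The third entry in the last column equals $-w$ at $w=11/40=16p$. The fourth equals $-w$ at $w=14/37=16q$, and is less than $-w$ at $w=11/40$. So when $x_k>0$:

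- $Y_{11/40}$ has drift at most $-p$, with equality if $x_{k+1}<0$.
- $Y_{14/37}$ has drift $-q$ if $x_{k+1}>0$.

When $x_k<0$, the mirror statements hold for $y_{k+1}-h_w(-z_k)$.

We also need a bound valid in every state. The drift of $Y_{1/2}=y_{k+1}+z_k/2$ is

$$\tfrac1{32}\,\mathbb E\big[\operatorname{sign}A(b_k)-\operatorname{sign}A(a_k^+)-\operatorname{sign}A(a_k^-)\big].$$

This has modulus at most $1/32$, because $A(a_k^-)<A(b_k)<A(a_k^+)$.

Let $M$ range over the martingale parts of these finitely many processes, and put

$$\mathcal E(t)=2\max_{u\le t}\Big(Z(u)+\sum_M|M(u)|\Big).$$

The martingales have bounded increments. Azuma's inequality and (4) give $\mathcal E(t)=O(t^{2/3})$ almost surely.

Write $X_n=(-1)^nx_n$, so that $X_{n+3}=-X_n$. Summing the drifts gives the following for all $n$ and $t'<t$, with $v=p$ and $V=1/32$.

1. $|X_n(t)-X_n(t')|\le V(t-t')+\mathcal E(t)$.
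2. If $X_{n-1}>0$ throughout $[t',t)$, then $X_n(t)-X_n(t')\ge v(t-t')-\mathcal E(t)$.
3. If $X_{n-1}$ and $X_n$ keep fixed nonzero signs on $[t',t)$, then up to an error $\mathcal E(t)$, $X_n$ moves in the direction $\operatorname{sign}X_{n-1}$ at constant speed. The speed is $p$ if the two signs agree and $q$ otherwise.

### B. Motion on a ring

Each $X_n$ follows its predecessor, and the ring closes with a change of sign. The next lemma, proved in Appendix A, says when the resulting oscillation grows.

**Lemma 1.** *Let $d\ge3$, $0<v\le1$ and $0<V<(d-1)v$. There are $\eta,c>0$ and $\rho>1$ with the following property.*

*Let $X_n(t)$ be given for $n\in\mathbb Z$ and integers $t\ge t_0>0$, with $X_{n+d}=-X_n$. Let $\mathcal E$ be nondecreasing with $0\le\mathcal E(t)\le\eta t$. Assume property 1, and assume the inequality of property 2 whenever $X_{n-1}>\mathcal E$ throughout $[t',t)$. Assume also $X_1(t_0),\dots,X_d(t_0)\ge t_0$.*

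*Let $t_{n+1}$ be the first time after $t_n$ at which $X_{n+1}\le\mathcal E$. Then for all $n\ge0$,*

$$\rho t_n\le t_{n+1}<\infty,\qquad X_{n+1}(t_n)\ge ct_n,$$

*and $X_{n+1},\dots,X_{n+d-1}$ exceed $\mathcal E$ on $[t_n,t_{n+1})$. In particular every $X_n$ wanders.*

In our game $d=3$ and $V=10/320<2p=11/320$, as required.

### C. Full score trajectories

We now prove Theorem 1. Suppose first that the hypotheses of Lemma 1 hold, possibly after shifting the index $n$. Put $T_n=t_{n+1}-t_n$.

Scores change by at most one per round, so $|X_n(t_n)|\le\mathcal E(t_n)+1$ for $n\ge1$. On $[t_n,t_{n+1})$ both $X_{n+1}$ and $X_{n+2}$ are positive. By property 2, so is $X_{n+3}$ after the first $O(t_{n+1}^{2/3})$ rounds. Property 3 then shows that, up to errors of this order, $X_{n+1}$ falls at speed $q$ while $X_{n+2}$ and $X_{n+3}$ rise at speed $p$.

Following $X_{n+2}$ from $t_{n-1}$ to $t_{n+2}$ gives

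$$qT_{n+1}=p(T_n+T_{n-1})+O(t_{n+2}^{2/3}).$$

Since $T_{n+1}\ge(1-1/\rho)t_{n+2}$ and $t_n\ge\rho^nt_0$, this becomes

$$T_{n+1}=\kappa(T_n+T_{n-1})\big(1+O(\rho^{-n/3})\big).$$

The combination $W_n=T_n+(\kappa/\lambda)T_{n-1}$ therefore satisfies $W_{n+1}=\lambda W_n(1+O(\rho^{-n/3}))$. So $W_n/\lambda^n$ has a finite positive limit. Because $\kappa/\lambda^2<1$, the same is true of $T_n/\lambda^n$. Hence $t_n\sim\Theta\lambda^n$, which gives (2).

It remains to show that this regime is reached almost surely. Let $\mathcal D$ be the set of states in which the three $x_k$ are all $\ge2$ or all $\le-2$. Define

$$\Psi=\sigma y_2+h_{14/37}(\sigma z_1)$$

if the three $x_k$ have a common nonzero sign $\sigma$, and $\Psi=|x_2|$ otherwise. Then $|\Psi-|x_2||\le Z$. The drift of $\Psi$ is $-q$ in $\mathcal D$ and at most $2+2Z$ elsewhere. As $\mathbb E\Psi(t)\ge-\mathbb EZ(t)$ is bounded below, we must have

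$$\limsup_{t\to\infty}\mathbb E\big[(3+2Z(t))\mathbf 1_{\mathcal D^c}(t)\big]\ge q.$$

Combining this with (4), we find constants $D,\epsilon>0$ such that from every initial state, the game visits $\mathcal D^c\cap\{Z\le D\}$ with probability at least $\epsilon$.

By (4) and Azuma's inequality, we can choose an integer $R$ with the following property. If the clock is restarted at $t_0=R$ in any state with $Z\le D$, then $\mathcal E(t)\le\eta t$ for all $t\ge R$ with probability at least $1/2$.

Outside $\mathcal D$ there are signs $\tau_k$, not all equal, with $\tau_kx_k\ge-1$. A prescribed sequence of at most $3(R+1)$ histories $c_k^\pm$ makes $\tau_kx_k\ge R$ without changing $Z$. The six such sign patterns are exactly the orthants $X_{n+1},X_{n+2},X_{n+3}>0$. This gives the initial condition of Lemma 1.

The event described in (2) is invariant under time shifts. We have shown that its probability is at least $\epsilon\,16^{-3(R+1)}/2$ from every state. By the Markov property and Lévy's zero–one law, its probability is one. ∎

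## IV. General nonlinear payoff

A weak nonlinearity has to be amplified before it can overcome the bias against the strategy in use. To prove Theorem 2(b), we therefore replace each carrier by a *layer*, consisting of $L$ carriers and some crowds.

### A. The signal from a layer

Each crowd $f$ is attached to a nonempty set $I_f$ of carriers in its layer, and has an *output*

$$B_f=\Omega_f+F_f+\sum_{j\in I_f}s_j .$$

We require that $B_f$ be odd and that the crowd have more than $|\Omega_f|+|I_f|$ members. Then $B_f$ has the sign of $z_f$ whenever $z_f\ne0$. A *signal* is an even-valued sum of a constant and of outputs with disjoint sets $I_f$.

For fixed carrier spins, we call a random score $z_f$ *$\delta$-relaxed* if

$$|\mathbb Eg(B_f)|\le\delta,\qquad \Pr(z_f=0)\le\tfrac12+\delta.$$

**Lemma 2.** *For each nonlinear payoff there are a layer, one or two signals $S$, a sign $\theta$ and $\delta>0$ with the following property. If all carriers play the same spin $\sigma$, and the crowd scores are independent and $\delta$-relaxed, then*

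$$\sum_S\mathbb E\,g(\sigma\theta S-1)\ge\tfrac12.\tag{5}$$

*Proof.* Both constructions below are symmetric under reversal of all signs, so we take $\sigma=1$.

*Polynomially bounded $g$.* Let $\ell\ge3$ be the smallest positive odd integer with $\gamma=g(\ell)-\ell\ne0$. Give each carrier $j$ her own crowd of size $\ell-1$, with $B_j=s_j+F_j$. Take $L$ even and $S=\sum_jB_j$.

Since $2-\ell\le B_j\le\ell$,

$$\mathbb EB_j=\mathbb Eg(B_j)-\gamma\Pr(B_j=\ell).$$

When $z_j<0$ we have $g(B_j)\le-1$. For $\delta\le1/2$, relaxation therefore forces $\Pr(z_j\ge0)\ge1/(2+2g(\ell))$. It follows that

$$\Pr(B_j=\ell)\ge\pi_0:=2^{-\ell}/(1+g(\ell)).$$

Choose $\theta=-\operatorname{sign}\gamma$ and $\delta=\min\{1,|\gamma|\pi_0\}/2$. Then $\theta\,\mathbb EB_j\ge|\gamma|\pi_0/2$. Hoeffding's inequality gives $\Pr(\theta S\le0)\le e^{-\beta L}$, with $\beta>0$ independent of $L$. The left side of (5) is thus at least $1-e^{-\beta L}(1+g(\ell L+1))$, which exceeds $1/2$ for large $L$.

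*All other $g$.* The ratio $g(4L+3)/g(2L+5)$ is unbounded, since otherwise iteration and monotonicity would bound $g$ by a polynomial. Choose $L$ so that the ratio is at least 10. Use two crowds of size $2L+1$, with

$$B_\pm=\mp L+F_\pm+\sum_{j=1}^Ls_j,\qquad S_\pm=B_\pm\pm(2L+3).$$

Take $\theta=1$ and $\delta=1/20$. For $\sigma=1$ we have $B_+=F_+$, so

$$\mathbb Eg(B_+)=g(2L+1)\,[\Pr(z_+>0)-\Pr(z_+<0)].$$

Relaxation then gives $\Pr(z_+>0)\ge1/5$. Now $S_+-1$ is always positive, and equals $4L+3$ when $z_+>0$. Also $S_--1\ge-(2L+5)$. The left side of (5) is at least $g(4L+3)/5-g(2L+5)\ge1$. ∎

### B. A ring of layers

Arrange $d\ge3$ copies of the layer in a cycle. Put $\varepsilon=\theta$ in layer 1 and $\varepsilon=-\theta$ in the others. Fix an integer $Q\ge2g(3)+6$. Apart from idle ones, the histories are of two kinds.

- *Fast histories.* For each crowd, $A=B_f$, repeated $K$ times.
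- *Slow histories.* For each carrier $k$ and each signal $S$ of the preceding layer, $A=S+\varepsilon s_k$, repeated $Q$ times. Each carrier also has the two histories $A=\pm2+s_k$.

Let $\nu$ be the number of slow histories per carrier, and let $G$ be the largest possible value of $|g(A)|$. Neither depends on $d$ or $K$. We fix

$$d>\nu G+1,\qquad\Lambda=dL\nu,\qquad D=G+2LG(\nu G+2),$$

and choose $K$ last. In this section we set

$$y_k=x_k-\sum_{f:\,k\in I_f}z_f,\qquad Z=\sum_f\max\{|z_f|,G\}.$$

The sets $I_f$ in a signal are disjoint, so $y_k$ changes only in the slow histories of carrier $k$. Fast rounds never increase any term of $Z$. A slow round increases $Z$ by at most $LG$.

Generate the histories by independent rate-one Poisson clocks, one for each copy of each formula. We observe the game just after each slow round, and let $t$ count these rounds. The gaps are exponential with rate $\Lambda$. The slow history that ends a gap is uniform and independent of what happened during it.

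For $1\le n\le d$, let $X_n$ be the coordinate $y$ of the first carrier in layer $n$. Extend this by $X_{n+d}=-X_n$. The drift of $X_n$ always has modulus at most $V=\nu G/\Lambda$.

**Lemma 3.** *Let $K$ be large enough. Write $X_{n-1}=\sigma y$, with $\sigma=\pm1$, and suppose $\sigma y_j>Z$ for all carriers $j$ of that layer. Then $X_n-Z/(\Lambda LG)$ has drift at least $v=1/\Lambda$.*

*Proof.* Suppose first that some $|z_f|>D$. For large $K$, this crowd has at least $D$ fast rounds in the next gap with probability at least $1/2$. Each of them lowers $|z_f|$ by at least one as long as $|z_f|>G$. Therefore, whatever the carriers do,

$$\text{drift of }Z\le LG-(D-G)/2=-LG(\nu G+1).\tag{6}$$

This proves the claim in the first case.

Now suppose all $|z_f|\le D$. The carriers of the preceding layer play $\sigma$ throughout the gap. Given its length $\tau$, their crowds evolve independently. Each makes a Poisson number $J$ of steps $z\to z-g(B)$, with mean $K\tau$. The iterates $z^{(j)}$ stay in $[-D,D]$ and are never zero twice in succession.

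Let $e$ be the total variation distance between the laws of $J$ and $J+1$, which tends to zero as $K\tau\to\infty$. At the end of the gap,

$$|\mathbb Eg(B)|=|\mathbb Ez^{(J)}-\mathbb Ez^{(J+1)}|\le2De,\qquad 2\Pr(z^{(J)}=0)\le1+e.$$

So the crowds are $\delta$-relaxed unless $K\tau$ is below a fixed constant. The probability of that exception tends to zero as $K\to\infty$.

By the choice of $\varepsilon$, the history $S+\varepsilon s_k$ changes $X_n$ by $g(\sigma\theta S\pm1)\ge g(\sigma\theta S-1)$. By (5), for relaxed crowds the mean increment of $X_n$ is at least $(Q/2-g(3))/\Lambda\ge3/\Lambda$. For large $K$ the drift of $X_n$ is thus at least $2/\Lambda$. The term containing $Z$ costs at most $1/\Lambda$. ∎

### C. Synchronization within a layer

Lemma 3 requires the carriers of a layer to agree. We show that they do so automatically, up to a small error.

Start from zero scores. With positive probability, a prescribed sequence of histories $A=-2+s_k$ puts every $y_k$ in $[R,R+G]$ and leaves all crowd scores at zero. Restart the count of slow rounds there at $t_0=R$.

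We use an elementary bound. Suppose a process $U$ has upward jumps at most $b$, starts at or below a level $H(t)$, and has nonpositive drift whenever it is above that level. Considering its last visit at or below the level gives

$$U(t)\le\max_{u\le t}H(u)+b+2\max_{u\le t}|M_U(u)|,\tag{7}$$

where $M_U$ is the martingale part of $U$.

By (6), this applies to $U=Z$, with $H$ equal to $D$ times the number of crowds.

It also applies to $U=y_k-y_{k'}$ for two carriers in the same layer, with $H=2Z$. Indeed, above this level $x_k>x_{k'}$ throughout the next gap, so $s_k\ge s_{k'}$. The slow histories of the two carriers pair off. In each pair their increments are given by the same nonincreasing function of their own spins. The drift of $U$ is therefore nonpositive.

Now put

$$\mathcal E(t)=C\Big(1+\max_{u\le t}\big(|M_Z(u)|+\textstyle\sum_k|M_{y_k}(u)|\big)\Big),$$

with $C$ large and independent of $R$. By (7), $Z\le\mathcal E/2$, and $|y_k-y_{k'}|\le\mathcal E/2$ within each layer. Hence $X_{n-1}>\mathcal E$ implies the hypothesis of Lemma 3. Summing drifts gives both inequalities required in Lemma 1, and $V<(d-1)v$ by the choice of $d$.

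The martingale increments have uniformly bounded variances, since the number of fast rounds in a gap is geometric. The $L^2$ maximal inequality on dyadic intervals shows that $\mathcal E(t)=o(t)$ almost surely. It also shows that, for large $R$, $\mathcal E(t)\le\eta t$ for all $t\ge R$ with probability at least $1/2$. On this event every $X_n$ wanders.

Finally, $|x_k-y_k|\le Z=o(t)$, and slow rounds make up an asymptotic fraction $\Lambda/P$ of all rounds. So all carriers wander in the original time. This proves Theorem 2(b). ∎

## V. Real histories

With real histories, the record of outcomes can serve as the finite control of a machine whose registers are the scores. We prove Theorem 3 using two instructions:

- *Test $i$:* $A=s_i$. The outcome reveals $s_i$, and $x_i\to x_i-s_i$.
- *Raise $i$:* $A=s_i-2\sigma$, used only when $x_i$ is known to have sign $\sigma$. Then $A=-\sigma$ and $x_i\to x_i+\sigma$.

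Three agents can realize both, as well as the constant formulas $A=\pm1$. Since $|A|=1$ in every round, the payoff plays no role.

**Programs.** A program has states $1,\dots,J$. Each state has an instruction and a successor for each outcome. Writing outcomes as bits, we execute state $j$ by the block of $J+6$ rounds

$$111\,0^j\,1\,0^{J+1-j}\,e.$$

The last bit $e$ is the outcome of the instruction. The other bits are forced by constant formulas.

The word $1110$ occurs only at the start of a block. The last $m=2(J+6)$ bits therefore determine the position in the current block and the whole of the preceding block. They thus determine which formula is due next, and we assign that formula to this history. The initial history consists of two blocks of a dummy state leading to the start state. Unused histories are filled in arbitrarily. In this way every program is effectively converted into a game.

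**Registers.** A score $x=\sigma(2r+1)$, with $\sigma$ known to the program, stores the content $r\ge0$. One test at the initial score zero produces an empty register of known sign. Two raises add one to the content.

To lower a score, make two tests, and repeat the pair until the two outcomes agree. If $|x|\ge3$ they agree at once. If $|x|=1$, a disagreeing pair restores $x$, and each pair agrees with probability $1/2$. This routine sends $x$ to $x-2\operatorname{sign}x$ and reports the old sign. In particular it reverses the sign of an empty register.

Repeated from $\sigma(2r+1)$, the routine reports $\sigma$ exactly $r+1$ times. It then reports $-\sigma$ and leaves $x=\sigma$. Ignoring the first report, a program can thus empty a register while performing one action for each unit of content.

**Wandering.** Put one unit in register 1. Then, cyclically in $i$, empty register $i$, add two units to register $i+1$ for each unit removed, and reverse the sign of register $i$. After $n$ transfers the content is $2^n$, and the elapsed time is almost surely $O(2^n)$. Each agent receives the content with alternating signs. This proves (a).

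**Undecidability.** Conway [16] proved that no algorithm decides the following problem. Given a positive integer $r$ and a map $f$ of the positive integers with $f(n)/n$ periodic, does some iterate of $r$ equal 1?

If the period is $b$, then on each residue class modulo $b$, the value $f(n)$ is an affine function of $\lfloor n/b\rfloor$ with nonnegative integer coefficients. A program can transfer $n$ from register 1 to register 2 while finding its residue and checking whether $n=1$. It can then produce $f(n)$ while transferring back.

Let the program load $r$, iterate $f$, and reverse the empty register 3 after every iteration. If 1 never appears, then $|x_3|\le1$ forever. If 1 appears, let the program raise agent 3 forever, which gives $|\Delta_3|=1/(J+6)$. This proves the first claim in (b). Starting the wandering program instead when 1 appears proves the second. ∎

## VI. Summary

The division into frozen and fickle agents does not follow from the rules of the Minority Game. With random histories, the linear payoff is the only one in our class that guarantees a mean step for all strategy tables. For any other, localized agents can mediate a one-way interaction that makes other agents wander. For the sign payoff this happens almost surely in a solvable game of thirteen agents. With real histories, three agents suffice for any payoff, and freezing is undecidable.

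These results concern finite games with chosen tables. They do not contradict the agreement with simulations reported in Ref. [7] for typical large games. They do show that a derivation of that picture for the sign payoff must use the randomness of the tables. How the probability of wandering behaves for random tables as $N\to\infty$ remains open.

## Appendix A: Proof of Lemma 1

Since $V<(d-1)v$, we can choose $0<v'<v$ and $\rho>1$ with

$$c:=v'(1-\rho^{1-d})>V(\rho-1).$$

Take $\eta$ so small that $2\eta<(1-1/\rho)\min\{v',v-v'\}$ and $c+V\ge\rho(V+2\eta)$. We prove by induction that

$$X_{n+j}(t_n)\ge v't_n(1-\rho^{j-d})\quad(1\le j<d),\qquad X_{n+d}(t_n)\ge-\mathcal E(t_n).\tag{A1}$$

This holds for $n=0$.

Assume (A1). Then $X_{n+1},\dots,X_{n+d-1}$ exceed $\mathcal E$ at $t_n$. Let $\tau\le\infty$ be the first later time at which one of them does not. For finite $t\in(t_n,\tau]$ and $2\le j\le d$, property 2 gives

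$$X_{n+j}(t)\ge X_{n+j}(t_n)+v(t-t_n)-\eta t.\tag{A2}$$

For $j<d$, the right side is at least $v'(1-1/\rho)t-\eta t>\eta t$. Only $X_{n+1}$ can therefore fail first, so $\tau=t_{n+1}$.

If $\tau$ were infinite, (A2) would give $X_{n+d}>\mathcal E$ at all large times. Property 2 would then send $X_{n+d+1}=-X_{n+1}$ to $+\infty$, a contradiction.

Property 1 gives $ct_n-V(\tau-t_n)\le2\eta\tau$, and hence $\tau\ge\rho t_n$. Finally, for $2\le j\le d$,

$$\begin{aligned}X_{n+j}(\tau)&\ge v't_n(1-\rho^{j-d})+v(\tau-t_n)-2\eta\tau\\&\ge v'(\tau-t_n\rho^{j-d})\ \ge\ v'\tau(1-\rho^{j-1-d}).\end{aligned}$$

Together with $X_{n+1}(\tau)\le\mathcal E(\tau)$, this is (A1) for $n+1$. Wandering follows from $X_{n+1}(t_n)\ge ct_n$ and $X_{n+d}=-X_n$. ∎

## Appendix B: Mean steps with linear payoff

Let $g(A)=A$. Choose $m^*\in[-1,1]^N$ to minimize the Euclidean norm of $\vec A^*=\vec\Omega+\sum_i\vec\xi_im_i^*$, and set $\Delta_i=-\vec\xi_i\cdot\vec A^*/P$. Minimality implies $m_i^*\Delta_i=|\Delta_i|$. Define $\vec r(t)\in\mathbb R^P$ by

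$$r^\mu(t)=\sum_{u<t:\ \mu(u)=\mu}A_u-\frac tPA^{*\mu}.$$

Then $x_i(t)-t\Delta_i=-\vec\xi_i\cdot\vec r(t)$.

Write $\bar s_i=\operatorname{sign}x_i$, with value zero at a tie. The drift of $\vec r$ is $P^{-1}\sum_i\vec\xi_i(\bar s_i-m_i^*)$. Its scalar product with $\vec r$ is

$$-\frac1P\sum_i\big[(|x_i|-m_i^*x_i)+t(|\Delta_i|-\bar s_i\Delta_i)\big]\le0.$$

The increments of $\vec r$ are bounded, so $\mathbb E|\vec r(t)|^2\le Ct$. Chebyshev's inequality and Borel–Cantelli give $\vec r(t)/t\to0$ almost surely along the squares. Bounded increments extend this to all $t$. Thus $x_i(t)/t\to\Delta_i$, which proves Theorem 2(a). ∎
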